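# Faster than 1/T in Near-linear Memory: Optimistic Online Mirror Descent for Zero-sum Extensive-form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for large extensive-form games store a few strategy-sized vectors and do linear work between traversals of the game tree. Their best known worst-case rate is $1/T$. We show that this rate can be beaten at essentially the same cost. Consider a two-player zero-sum game with perfect recall, payoffs in $[-1,1]$, $n$ sequences and $|\mathcal V|$ reduced pure strategy profiles. A randomized optimistic mirror descent method finds an $\epsilon$-equilibrium, with high probability, in $\tilde O(\ln|\mathcal V|\,(\epsilon^{-2/3}+n^{-1/4}\epsilon^{-1}))$ traversals. It uses $\tilde O(n)$ memory and $\tilde O(n)$ amortized extra operations per traversal. For $\epsilon\ge n^{-3/4}$ this is the rate $T^{-3/2}$, whose exponent is optimal even with unlimited memory. A deterministic variant needs $\tilde O(\ln|\mathcal V|\,\epsilon^{-8/9})$ traversals and $O(n)$ memory for every $\epsilon\in(0,1]$. All costs are counted in exact real arithmetic.

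## 1 Introduction

Counterfactual Regret Minimization [25] and Optimistic Online Mirror Descent (OOMD) with a dilated regularizer [11, 20] scale to large Extensive-Form Games (EFGs) because their iterations are cheap. Each takes one traversal of the tree, about $n$ further operations and $O(n)$ memory. With the dilated entropy, OOMD reaches accuracy $\epsilon$ in $O(\ln|\mathcal V|/\epsilon)$ traversals [9, 12].

Jiang et al. [14] sought a faster OOMD at the same cost. Their Ada-OOMD measures prediction errors by the instantaneous regrets at each decision point and adapts the regularizer to them. The underlying question is whether a method this cheap can have a worst-case rate better than $1/T$.

If only gradient evaluations are counted, $1/T$ can be beaten in matrix games. Karmarkar, O'Carroll and Sidford obtained $\tilde O(\epsilon^{-8/9})$ [16] and then $\tilde O(\epsilon^{-2/3})$ [17] matrix-vector products. The exponent $2/3$ is optimal for deterministic [18] and randomized [24] algorithms. However, their methods store an explicit model of the payoff matrix and solve auxiliary games on it. Improvements in running time, memory and parallel depth are left open in [17]. Such overhead matters in poker, where a traversal itself can take nearly linear time in $n$ [15].

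We remove the overhead, for general zero-sum EFGs.

| Method | Traversals | Extra work per traversal | Memory |
|---|---|---|---|
| OOMD [9, 12] | $O(\ln\lvert\mathcal V\rvert\,\epsilon^{-1})$ | $O(n)$ | $O(n)$ |
| [17], matrix games | $\tilde O(\epsilon^{-2/3})$ | auxiliary games | explicit matrix model |
| Corollary 1, randomized | $\tilde O(\ln\lvert\mathcal V\rvert(\epsilon^{-2/3}+n^{-1/4}\epsilon^{-1}))$ | $\tilde O(n)$, amortized | $\tilde O(n)$ |
| Corollary 2, deterministic | $\tilde O(\ln\lvert\mathcal V\rvert\,\epsilon^{-8/9})$ | $\tilde O(n)$ | $O(n)$ |

To our knowledge, these are the first traversal-based methods with near-linear memory and overhead that improve polynomially on the $1/T$ bound. Methods that sample individual payoff entries [5] use a different access model and can be faster on explicitly given matrices.

The proof has three ingredients.

1. We use reach-weighted instantaneous regrets, the quantities on which the analysis of [14] rests, as coordinates. In these coordinates the payoff matrix has bounded Frobenius norm and varies slowly with the strategy, with constants independent of the depth of the tree.
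2. An accurate prediction for a long optimistic step is obtained from a few *linear* systems. No auxiliary game is solved.
3. The iterate is occasionally averaged with a few anchors, which limits how often these systems change at each scale. A preconditioner can then be maintained without storing its basis vectors, since any combination of them is regenerated by a few traversals.

**Earlier ideas.** The Frobenius bound in local norms and the balance between long steps and movement come from [16], as does the balance behind the exponent $8/9$. Several centers and a telescoping matrix model appear in [17], and our anchors are an explicit substitute for its multi-point proximal steps. Newton corrections of proximal steps go back to [19], and our estimates for them follow [3]. We also use randomized range finding [1, 7, 13], sketched preconditioners [8], inverse maintenance [6], and the trace bound for conjugate gradients [2, 21].

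## 2 Preliminaries

**The game.** A two-player zero-sum EFG with perfect recall and payoffs in $[-1,1]$ has the sequence form $\min_{x_1\in\mathcal X_1}\max_{x_2\in\mathcal X_2}x_1^\top Ax_2$. We give each player a root decision point with one action and treat both players together.

Let $\mathcal J$ be the set of decision points and $n$ the number of sequences $ja$. Let $p_j$ be the parent sequence of $j$, and let $C_{ja}=\{j':p_{j'}=ja\}$. The set $\mathcal X=\mathcal X_1\times\mathcal X_2$ consists of all $x\ge0$ with $\sum_ax_{ja}=x_{p_j}$, where $x_{p_j}=1$ at the roots. Its $0/1$ points form $\mathcal V$. We assume $|\mathcal V|\ge2$ and note that $\ln|\mathcal V|\le n$. Define
$$M=\frac14\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad \|l\|=\max_{x,x'\in\mathcal X}\langle l,x-x'\rangle .$$
Then $M^\top=-M$, and $\|Mx\|\le1$ for $x\in\mathcal X$. The duality gap of $x$ is $4\max_{x'\in\mathcal X}\langle -Mx,x'\rangle$. An $\epsilon$-equilibrium is a point with gap at most $\epsilon$.

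**Costs.** A *traversal* returns $Ms$ for a given $s\in\mathbb R^n$, and it is our only access to the payoffs. Memory counts real numbers. The unit-cost operations are $+,-,\times,/,\sqrt{\cdot},\exp,\ln$, comparisons and coin flips. The notation $\tilde O$ hides powers of $\ln(n/\epsilon)$ and of $\ln(1/p)$, where $p$ is the failure probability. It hides no power of $\ln|\mathcal V|$ or of the depth.

**Dilated entropy.** For $\theta\in\mathbb R^n$ let
$$\Psi(\theta)=\ln\sum_{v\in\mathcal V}e^{\langle\theta,v\rangle},\qquad P_\theta(v)=e^{\langle\theta,v\rangle-\Psi(\theta)},\qquad z(\theta)=\nabla\Psi(\theta)\in\mathcal X .$$
The function $\Psi$ is the conjugate of the dilated entropy with unit weights, and a mirror step from $z(\theta)$ with loss $l$ gives $z(\theta-l)$ [4, 12]. Compute, bottom-up,
$$W_j=\ln\sum_a\exp\Big(\theta_{ja}+\sum_{j'\in C_{ja}}W_{j'}\Big),\qquad \hat z_{ja}=\exp\Big(\theta_{ja}+\sum_{j'\in C_{ja}}W_{j'}-W_j\Big).\tag{1}$$
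Then $\Psi(\theta)$ is the sum of $W_j$ over the two roots, and $z_{ja}=z_{p_j}\hat z_{ja}$. Both take $O(n)$ operations. Drawing an action from each $\hat z_j$ independently produces $v\sim P_\theta$. We measure distances by
$$\mathsf D(\theta,\theta')=\Psi(\theta)+\Psi(\theta')-2\Psi\big(\tfrac{\theta+\theta'}2\big).$$

**Regret coordinates.** For a loss $l$ define, bottom-up,
$$Q_{ja}=l_{ja}+\sum_{j'\in C_{ja}}V_{j'},\qquad V_j=\sum_a\hat z_{ja}Q_{ja},\qquad r_{ja}(l)=Q_{ja}-V_j .\tag{2}$$
Up to sign, $r_j(l)$ is the instantaneous regret at $j$. Define the matrices $R_\theta$ and $B_\theta$ by
$$(R_\theta l)_{ja}=\sqrt{z_{ja}}\;r_{ja}(l),\qquad B_\theta=R_\theta MR_\theta^\top .$$
The linear program of arithmetic steps (2) applies $R_\theta$ in $O(n)$ operations, and its transpose applies $R_\theta^\top$ at the same cost. So a product with $B_\theta$ takes one traversal and $O(n)$ operations. The matrix $B_\theta$ is skew-symmetric.

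## 3 Anchored OOMD

The parameters are an accuracy $\epsilon\in(0,1]$, a step cap $\bar\eta\ge1$, an integer $L$ with
$$\rho:=2^{-L}\le(80\bar\eta)^{-2},$$
and an anchor set $\mathcal I$, which is either $\{0,\dots,L\}$ or empty. Put
$$E=(|\mathcal I|+1)\ln|\mathcal V|+1,\qquad S=\frac{4E}{\epsilon},\qquad \bar T=\Big\lceil(L+1)\Big(\frac S{\bar\eta}+\frac{10^4E}\rho+2\Big)\Big\rceil .$$
Start from $\theta=0$ and $\alpha_i=0$ for $i\in\mathcal I$. Iteration $t$ has four steps.

1. **Step size.** Set $q=z(\theta)$. If $\mathsf D(\theta,\theta-\bar\eta Mq)\le\rho$, set $\eta_t=\bar\eta$ and call the iteration *full*. Otherwise find by bisection $\eta_t\in(0,\bar\eta)$ with $\mathsf D(\theta,\theta-\eta_tMq)\in[\rho/2,\rho]$, and call it *short*.
2. **Prediction.** Repeat the following $\lceil\log_2\bar T\rceil$ times. Set $\xi=\theta-\eta_tMq$ and $b=-\eta_tR_\xi M(z(\xi)-q)$. Find $y$ with
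$$\|(I+\eta_tB_\xi)y-b\|_2\le\|b\|_2/(8\bar\eta),\tag{3}$$
and set $q\leftarrow z(\xi)+R_\xi^\top y$.
3. **Optimistic update.** Set $m^t=Mq$, $x^t=z(\theta-\eta_tm^t)$, $l^t=Mx^t$ and $\theta\leftarrow\theta-\eta_tl^t$.
4. **Anchoring.** While some $i\in\mathcal I$ has $\mathsf D(\theta,\alpha_i)>2^{-i}$, replace both $\theta$ and $\alpha_i$ by $(\theta+\alpha_i)/2$.

Stop once $\sum_t\eta_t\ge S$, and return $\bar x=\sum_t\eta_tx^t/\sum_t\eta_t$.

Step 4 is a form of adaptive regularization: the new strategy minimizes the sum of the Bregman divergences to $z(\theta)$ and $z(\alpha_i)$.

**Theorem 1.** *Suppose every system is solved to the accuracy (3). Then Anchored OOMD stops after fewer than $\bar T$ iterations, and*
$$\sum_t\eta_t\langle l^t,x^t-x'\rangle\le E\quad\text{for all }x'\in\mathcal X .$$
*Hence $\bar x$ is an $\epsilon$-equilibrium. Anchor $\alpha_i$ changes at most $2^iE$ times. Apart from solving (3), the method uses $O(\bar T\log\bar T)$ traversals, $O(n\bar T\log\bar T)$ operations and $O(n(|\mathcal I|+1))$ memory.*

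**Theorem 2.** *For any $1\le\bar\eta\le1/\epsilon$ and $p\in(0,1/2)$, Anchored OOMD has a randomized implementation that, with probability at least $1-p$, returns an $\epsilon$-equilibrium within*
$$T=\tilde O\Big(\ln|\mathcal V|\Big(\bar\eta^2+\frac1{\bar\eta\epsilon}\Big)\Big)$$
*traversals, $\tilde O(T(n+\bar\eta^4))$ further operations and $\tilde O(n+\bar\eta^4)$ memory.*

**Corollary 1.** *With probability at least $1-p$, an $\epsilon$-equilibrium can be found with $T=\tilde O(\ln|\mathcal V|(\epsilon^{-2/3}+n^{-1/4}\epsilon^{-1}))$ traversals, $\tilde O(nT)$ further operations and $\tilde O(n)$ memory. If $\epsilon\ge n^{-3/4}$, then $T=\tilde O(\ln|\mathcal V|\,\epsilon^{-2/3})$.*

A traversal outputs $n$ numbers. So, up to logarithms, Corollary 1 improves the bound on the total running time of OOMD by the factor $\min\{\epsilon^{-1/3},n^{1/4}\}$, however traversals are implemented.

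**Corollary 2.** *An $\epsilon$-equilibrium can be found deterministically with $T=\tilde O(\ln|\mathcal V|\,\epsilon^{-8/9})$ traversals, $\tilde O(nT)$ further operations and $O(n)$ memory. For a matrix game with $\mathrm{nnz}(A)$ nonzero entries, this is $\tilde O((\mathrm{nnz}(A)+n)\epsilon^{-8/9})$ operations and parallel depth $\tilde O(\epsilon^{-8/9})$.*

## 4 Conclusion

Cheap iterations do not confine a solver to the rate $1/T$. The result has limits. The method is a centralized solver, its constants and logarithmic factors are large, and we make no empirical claim. Rounding errors are not analyzed, and the conjugate gradient bound behind Corollary 2 is known to be sensitive to them. We do not know whether the exponent $2/3$ is attainable in near-linear memory deterministically, or for $\epsilon$ much smaller than $n^{-3/4}$.

## A Proof of Theorem 1

**Lemma 1.** *([10]; Lemma 3 in [14]) For any $\theta$, $l$ and $x'\in\mathcal X$, we have $\langle l,x'-z(\theta)\rangle=\sum_{ja}x'_{ja}\,r_{ja}(l)$.*

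Write $\|l\|_\theta=\|R_\theta l\|_2$, and let $H(\theta,\theta')=\|\sqrt{P_\theta}-\sqrt{P_{\theta'}}\|_2$ be the Hellinger distance.

**Lemma 2.** *Let $\theta'=\theta+d$, and abbreviate $\mathsf D=\mathsf D(\theta,\theta')$ and $H=H(\theta,\theta')$.*

*(a) $R_\theta^\top R_\theta=\nabla^2\Psi(\theta)$. For all $l$ and $w$, $\|l\|_\theta\le\|l\|/2$ and $\|MR_\theta^\top w\|\le\|w\|_2$.*

*(b) $P_{\theta'}\le e^{\|d\|}P_\theta$ and $\|l\|_{\theta'}\le e^{\|d\|/2}\|l\|_\theta$.*

*(c) $H^2\le\mathsf D=\int_0^1\min\{s,1-s\}\|d\|^2_{\theta+sd}\,ds\le\|d\|^2/16$. If $\mathsf D\le1$, then $H^2\ge\mathsf D/2$.*

*(d) $\|M(z(\theta')-z(\theta))\|\le\|d\|/2$.*

*(e) $\|XMR_\theta^\top\|_F\le\max_{v\in\mathcal V}\|XMv\|_2$ for any matrix $X$. In particular, $\|B_\theta\|_F\le1/2$.*

*Proof.* (a) Number the decision points so that parents come first, and reveal the independent actions $a_j\sim\hat z_j$ in this order. The terms $v_{p_j}r_{ja_j}(l)$ are martingale differences, and by Lemma 1 they sum to $\langle l,v-z(\theta)\rangle$. So
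$$l^\top\nabla^2\Psi(\theta)l=\mathrm{Var}\langle l,v\rangle=\sum_{ja}z_{ja}r_{ja}(l)^2=\|l\|_\theta^2 .$$
A standard deviation is at most half the range, so $\|l\|_\theta\le\|l\|/2$. For $x,x'\in\mathcal X$, it follows that
$$\langle x-x',MR_\theta^\top w\rangle\le(\|Mx\|_\theta+\|Mx'\|_\theta)\|w\|_2\le\|w\|_2 .$$

(b) The function $\ln(P_{\theta'}/P_\theta)$ has range of length $\|d\|$ and is not everywhere positive. This gives the first bound. The second follows from $\mathrm{Var}\,Y=\min_c\mathbb E(Y-c)^2$.

(c) The integral is Taylor's formula at the midpoint, and (a) bounds it. Direct calculation gives $H^2=2(1-e^{-\mathsf D/2})$, which implies both comparisons.

(d) Integrate the bound $\|MR^\top Rd\|\le\|Rd\|_2\le\|d\|/2$ along the segment.

(e) By (a), the squared norm is $\mathrm{tr}(XM\,\mathrm{Cov}(v)M^\top X^\top)\le\mathbb E\|XMv\|_2^2$. ∎

The next lemma shows that Step 2 produces an almost exact prediction.

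**Lemma 3.** *Let $\theta$ be the state at the start of iteration $t$. Let $\xi_0,\dots,\xi_K$ be the successive values of $\theta-\eta_tMq$, where $K=\lceil\log_2\bar T\rceil$. Put $a_k=2^{2-k}\sqrt\rho$. Then*
$$\|\xi_{k+1}-\xi_k\|\le3\bar\eta a_k\le0.15,\qquad\|\xi_{k+1}-\xi_k\|_{\xi_k}\le3a_k .\tag{4}$$
*Moreover, $\|\xi_K-\xi_0\|\le1/2$ and $\eta_t\|l^t-m^t\|\le1/\bar T$.*

*Proof.* Note that $\bar\eta a_k\le2^{-k}/20$. Let $q_k$ be the value of $q$ that defines $\xi_k$, and let $g_k=z(\xi_k)-q_k$. We prove by induction that
$$g_k=R_{\xi_k}^\top w+e\quad\text{for some }w,e\text{ with}\quad\|w\|_2+\bar\eta\|Me\|\le a_k .\tag{5}$$
We use a fact from linear algebra: if $|\langle l,g\rangle|\le c\|l\|_\xi$ for all $l$, then $g=R_\xi^\top w$ with $\|w\|_2\le c$.

For $k=0$, let $P=P_\theta$, $P'=P_{\xi_0}$ and $H=H(\theta,\xi_0)\le\sqrt\rho$. Then
$$g_0=\sum_v(P'(v)-P(v))(v-z(\xi_0)).$$
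Where $P\le4P'$, we have $|P'-P|\le3\sqrt{P'}\,|\sqrt{P'}-\sqrt P|$. By Cauchy–Schwarz, this part of the sum equals $R_{\xi_0}^\top w$ with $\|w\|_2\le3H$. Where $P>4P'$, we have $|P'-P|\le3(\sqrt P-\sqrt{P'})^2$. So the remaining part $e$ has $\|Me\|\le6H^2$. Since $3H+6\bar\eta H^2\le4\sqrt\rho$, (5) holds.

Now assume (5) for $k$. Drop the indices and write $R=R_\xi$, $B=B_\xi$, $\eta=\eta_t$. By Lemma 2(a) and $\bar\eta\ge1$,
$$\eta\|Mg\|\le\bar\eta a .\tag{6}$$
So $\|b\|_2\le\bar\eta a$, and the residual $f=(I+\eta B)y-b$ has $\|f\|_2\le a/8$. Substituting (5) into $b$ gives
$$(I+\eta B)(y+w)=w-\eta RMe+f .$$
As $B$ is skew-symmetric, $I+\eta B$ does not shrink any vector. Hence $\|y+w\|_2\le9a/8$. The move $d=\xi_{k+1}-\xi_k$ satisfies
$$d=-\eta MR^\top(y+w)-\eta Me,\qquad Rd=y-f .$$
The first identity gives $\|d\|\le9\bar\eta a/8+a$. The second gives $\|d\|_\xi\le9a/8+a+a/8$. This proves (4).

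The new error is
$$g_{k+1}=\underbrace{z(\xi+d)-z(\xi)-\nabla^2\Psi(\xi)d}_{\mathbf{Term}_1}-\underbrace{R^\top f}_{\mathbf{Term}_2}.$$
For $\mathbf{Term}_1$, third derivatives of $\Psi$ are third central moments, so $|\nabla^3\Psi(\zeta)[l,d,d]|\le\|d\|\,\|l\|_\zeta\|d\|_\zeta$. Taylor's formula and Lemma 2(b) give
$$|\langle l,\mathbf{Term}_1\rangle|\le\tfrac12e^{\|d\|/2}\|d\|\,\|d\|_\xi\,\|l\|_{\xi+d}.$$
For $\mathbf{Term}_2$, Lemma 2(b) gives $|\langle l,\mathbf{Term}_2\rangle|\le e^{\|d\|/2}(a/8)\|l\|_{\xi+d}$. The two coefficients sum to at most $e^{0.075}(0.225+0.125)a<a/2$. So (5) holds for $k+1$ with $e=0$.

Summing (4) gives $\|\xi_K-\xi_0\|\le0.3$. Finally, $l^t-m^t=Mg_K$, so (6) gives the last claim. ∎

A short iteration need not move the iterate much. The following lemma will show that the step size doubles when this keeps happening.

**Lemma 4.** *Let $0\le\gamma\le2$ and $\|\xi-(\theta+\gamma d)\|\le1/2$. If $H(\theta,\theta-d)\le a$ and $H(\theta,\xi)\le a$, then $H(\theta,\theta+\gamma d)\le22a$.*

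*Proof.* Let $P=P_\theta$, $P'=P_{\theta+\gamma d}$ and $s=\sqrt{P_{\theta-d}/P}$. Then $\mathbb E_P(s-1)^2\le a^2$, and $\sqrt{P'}=\kappa\sqrt P\,s^{-\gamma}$ for a constant $\kappa>0$.

Let $\mathcal U=\{v:s(v)<1/2\}$. We have $P(\mathcal U)\le4a^2$. The triangle inequality gives $P_\xi(\mathcal U)\le9a^2$, and Lemma 2(b) gives $P'(\mathcal U)\le16a^2$. Outside $\mathcal U$,
$$|s^{-\gamma}-1|\le|s^{-2}-1|\le6|s-1| .$$
Let $u$ equal $\sqrt P\,s^{-\gamma}$ outside $\mathcal U$ and zero on $\mathcal U$. It is nonzero because $\mathbb E_Ps^2=1$. We have $\|u-\sqrt P\|_2\le7a$ and $\|\kappa u-\sqrt{P'}\|_2\le4a$. Normalizing a vector at most doubles its distance to a unit vector. So $u/\|u\|_2$ is within $14a$ of $\sqrt P$ and within $8a$ of $\sqrt{P'}$. ∎

*Proof (of Theorem 1).* **Regret.** Let $\theta^t$ be the state at the start of iteration $t$. Put $\xi^t=\theta^t-\eta_tm^t$, $\theta^+=\theta^t-\eta_tl^t$ and $H_t=H(\theta^t,\xi^t)$. Write $\mathcal B_\Psi$ for the Bregman divergence of $\Psi$. Since $x^t=\nabla\Psi(\xi^t)$,
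$$\Psi(\theta^+)-\Psi(\theta^t)=\underbrace{-\eta_t\langle l^t,x^t\rangle}_{\mathbf{Term}_1}+\underbrace{\mathcal B_\Psi(\theta^+\|\xi^t)}_{\mathbf{Term}_2}-\underbrace{\mathcal B_\Psi(\theta^t\|\xi^t)}_{\mathbf{Term}_3}.$$
By skew-symmetry, $\mathbf{Term}_1=0$. By Lemma 3, $\mathbf{Term}_2\le\|\theta^+-\xi^t\|\le1/\bar T$. Also, $\mathbf{Term}_3=\mathrm{KL}(P_{\xi^t}\|P_{\theta^t})\ge H_t^2$.

Consider the potential $\Phi=\Psi(\theta)+\sum_i\Psi(\alpha_i)$, which starts at $E-1$. Averaging with $\alpha_i$ lowers $\Phi$ by more than $2^{-i}$ and preserves the identity
$$\theta+\sum_i\alpha_i=-\sum_t\eta_tl^t .$$
We also have $\Psi(\zeta)\ge\langle\zeta,x'\rangle$ for all $\zeta$ and all $x'\in\mathcal X$. Let $N_i$ count the averagings with $\alpha_i$. At any time during the first $\bar T$ iterations, we obtain
$$\sum_t\eta_t\langle l^t,x^t-x'\rangle\le\Phi\le E-\sum_tH_t^2-\sum_i2^{-i}N_i .\tag{7}$$
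The left side vanishes when $x'$ is the weighted average of the $x^t$ so far. Therefore
$$\sum_tH_t^2+\sum_i2^{-i}N_i\le E .\tag{8}$$
In particular, Step 4 terminates and $N_i\le2^iE$.

**Number of iterations.** Call iteration $t$ *quiet* if it is short, $H_t<\sqrt\rho/100$, and its Step 4 does nothing. There are at most $S/\bar\eta+1$ full iterations. By (8), at most $10^4E/\rho$ other iterations are not quiet.

Suppose that iterations $t-1$ and $t$ are quiet and that $\gamma=\eta_t/\eta_{t-1}\le2$. Let $d=-\eta_{t-1}Mz(\theta^t)$. Lemma 3 gives $\|\theta^t-\xi^{t-1}\|\le1/\bar T$. So by Lemma 2(d),
$$\|(\theta^t-d)-\theta^{t-1}\|=\eta_{t-1}\|M(z(\theta^t)-z(\xi^{t-1}))\|\le\bar\eta/(2\bar T).$$
Apply the triangle inequality through $\xi^{t-1}$ and $\theta^{t-1}$, together with Lemma 2(c) and $\bar T\ge10^4/\rho$:
$$H(\theta^t,\theta^t-d)\le\frac1{4\bar T}+\frac{\sqrt\rho}{100}+\frac{\bar\eta}{8\bar T}\le\frac{\sqrt\rho}{50}.$$
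The point $\theta^t+\gamma d$ is the point $\xi_0$ of iteration $t$, and $\|\xi^t-\xi_0\|\le1/2$. Lemma 4 gives $H(\theta^t,\xi_0)\le0.44\sqrt\rho$. But iteration $t$ is short, so Lemma 2(c) gives $H(\theta^t,\xi_0)\ge\sqrt\rho/2$. This is a contradiction.

So the step size more than doubles between consecutive quiet iterations. By Lemma 2(c), a short iteration has $\rho/2\le\eta_t^2/16$. Hence every iteration satisfies
$$2\sqrt\rho\le\eta_t\le\bar\eta\le1/(80\sqrt\rho).\tag{9}$$
A run of quiet iterations therefore has length at most $L$. The total number of iterations is at most
$$(L+1)(S/\bar\eta+1+10^4E/\rho)+L<\bar T .$$
Thus (7) holds at termination, and the gap of $\bar x$ is at most $4E/S=\epsilon$.

**Cost.** The map $\eta\mapsto\mathsf D(\theta,\theta-\eta Mz(\theta))$ has derivative in $[0,1]$. So bisection needs $O(L)$ evaluations of $\Psi$. By (8), there are at most $E/\rho\le\bar T$ averagings, and each test in Step 4 costs $O(nL)$ operations. Since $L\le\log_2\bar T$, the stated costs follow. ∎

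## B Proof of Theorem 2

**Lemma 5.** *(Theorem 1.4 in [23]) Let $X_k$ be independent symmetric $n\times n$ random matrices with mean zero and $X_k\preceq I$. If $\|\sum_k\mathbb EX_k^2\|_{\rm op}\le\nu$, then for $s\ge0$,*
$$\Pr\Big[\lambda_{\max}\Big(\sum_kX_k\Big)\ge s\Big]\le n\exp\Big(-\frac{s^2/2}{\nu+s/3}\Big).$$

The next lemma is a standard range-finding bound [1, 7, 13]. We prove the form that we need. Pad vectors with zeros so that $n$ is a power of two, and let $h_1,\dots,h_n\in\{\pm1\}^n$ be the columns of the Walsh–Hadamard matrix.

A *sketch* $\Omega\in\mathbb R^{n\times m}$ has columns $\Sigma h_{k_1},\dots,\Sigma h_{k_m}$. Here $\Sigma$ is a diagonal matrix of independent random signs, and the indices are independent and uniform. A sketch takes $O(n+m)$ memory. A product with $\Omega$ or $\Omega^\top$ takes $O(n\log n+m)$ operations.

**Lemma 6.** *Let $\Delta$ be skew-symmetric, $\tau>0$, $\delta\in(0,1)$ and $\kappa\ge\max\{1,\|\Delta\|_F^2/\tau^2\}$. Let $m\ge20\kappa\ln(4n^2/\delta)\ln(2n/\delta)$, and let $\Pi$ be the orthogonal projector onto the range of $\Delta\Omega$. With probability at least $1-\delta$, we have $\|\Delta-\Pi\Delta\Pi\|_{\rm op}\le2\tau$.*

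*Proof.* Let $F=(\Delta\Delta^\top+\tau^2I)^{-1/2}\Delta$, so that $\|F\|_{\rm op}\le1$ and $\|F\|_F^2\le\kappa$. Put $y_k=F\Sigma h_k$, and apply Hoeffding's inequality to each coordinate of each $y_k$. With probability at least $1-\delta/2$, all $k$ satisfy
$$\|y_k\|_2^2\le\mu:=2\kappa\ln(4n^2/\delta).$$
Fix such a $\Sigma$. For a uniform index $k$, the matrix $X=FF^\top-y_ky_k^\top$ has mean zero, $X\preceq I$ and $\mathbb EX^2\preceq\mu I$. Apply Lemma 5 with $s=m/2$. Except with probability $ne^{-m/(10\mu)}\le\delta/2$,
$$FF^\top\preceq\tfrac1mF\Omega\Omega^\top F^\top+\tfrac12I .$$
This is equivalent to $\Delta\Delta^\top\preceq\frac2m\Delta\Omega\Omega^\top\Delta^\top+\tau^2I$. So $\|(I-\Pi)\Delta\|_{\rm op}\le\tau$, and by skew-symmetry $\|\Delta(I-\Pi)\|_{\rm op}\le\tau$. Finally, $\Delta-\Pi\Delta\Pi=(I-\Pi)\Delta+\Pi\Delta(I-\Pi)$. ∎

The main structural fact is that the regret coordinates are stable, whatever the shape of the tree.

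**Lemma 7.** *For any $\theta$ and $d$,*
$$\|B_{\theta+d}-B_\theta\|_F\le14\int_0^1\|d\|_{\theta+sd}\,ds\le60\sqrt{\mathsf D(\theta,\theta+d)\,\ln(2+\|d\|)} .$$

*Proof.* A dot denotes the derivative at $\theta$ in direction $d$. Let $\sigma=\|d\|_\theta$. We first show that
$$\|\dot Rl\|_2\le7\sigma\quad\text{whenever }\|l\|\le1 .\tag{10}$$

Write $r=r(l)$ and $u=r(d)$. By (1), the derivative of $\ln\hat z_{ja}$ is $u_{ja}$. So $\dot z_{ja}=z_{ja}\bar u_{ja}$, where $\bar u_{ja}$ is the sum of $u$ over $ja$ and its ancestor sequences. Put $c_j=\sum_a\hat z_{ja}u_{ja}r_{ja}$, and define a loss $l'$ by $l'_{ja}=c_j$. Differentiating (2) gives
$$\dot V_j=c_j+\sum_a\hat z_{ja}\dot Q_{ja},\qquad\dot Q_{ja}=\sum_{j'\in C_{ja}}\dot V_{j'} .$$
So $\dot V_j$ is the value of $l'$ at $j$, and $\dot r_{ja}=r_{ja}(l')-c_j$. Therefore
$$(\dot Rl)_{ja}=\underbrace{\tfrac12\sqrt{z_{ja}}\,\bar u_{ja}r_{ja}}_{\mathbf{Term}_1}+\underbrace{(Rl')_{ja}}_{\mathbf{Term}_2}-\underbrace{\sqrt{z_{ja}}\,c_j}_{\mathbf{Term}_3}.$$

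Reveal the actions as in Lemma 2(a), and write $\mathbb E_j$ for expectation given $a_1,\dots,a_j$. Let $f_j=v_{p_j}r_{ja_j}$ and $g_j=v_{p_j}u_{ja_j}$, with partial sums $F_j,G_j$ and totals $F,G$. Then $\mathbb EG^2=\sigma^2$. All $F_j=\mathbb E_jF$, including $F_0=0$, lie in one interval of length one. Hence $|F_j|\le1$, $|f_j|\le1$, and
$$\mathbb E_i\sum_{j\ge i}f_j^2=\mathbb E_i(F-F_{i-1})^2\le1 .$$
Let $\Gamma_j=\max_{i\le j}G_i^2$, with $\Gamma_0=0$. Summation by parts and Doob's inequality give the classical Carleson-type estimate
$$\mathbb E\sum_j\Gamma_jf_j^2=\mathbb E\sum_i(\Gamma_i-\Gamma_{i-1})\,\mathbb E_i\sum_{j\ge i}f_j^2\le\mathbb E\max_jG_j^2\le4\sigma^2 .\tag{11}$$

For $\mathbf{Term}_1$, conditioning on $v_{ja}=1$ fixes the actions on the path to $ja$ and leaves the others independent. So $\bar u_{ja}=\mathbb E[G_j\mid v_{ja}=1]$. By Jensen's inequality and (11),
$$\sum_{ja}z_{ja}\bar u_{ja}^2r_{ja}^2\le\mathbb E\sum_jG_j^2f_j^2\le4\sigma^2 .$$
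Thus $\|\mathbf{Term}_1\|_2\le\sigma$.

For $\mathbf{Term}_2$, Lemma 2(a) bounds its norm by the $L^2$ norm of $\langle l',v\rangle=\sum_j\mathbb E_{j-1}f_jg_j$. Expanding the product $FG$ gives
$$\langle l',v\rangle=FG-\sum_jF_{j-1}g_j-\sum_jG_{j-1}f_j-\sum_j(f_jg_j-\mathbb E_{j-1}f_jg_j).$$
The three sums are martingales. The four $L^2$ norms are at most $\sigma,\sigma,2\sigma,\sigma$, where the third bound uses (11). Thus $\|\mathbf{Term}_2\|_2\le5\sigma$.

For $\mathbf{Term}_3$, the squared norm is $\mathbb E\sum_j(\mathbb E_{j-1}f_jg_j)^2\le\mathbb E\sum_jg_j^2=\sigma^2$. This proves (10).

By (10) and Lemma 2(e), $\|\dot B\|_F\le2\|\dot RMR^\top\|_F\le14\sigma$. Integrating along the segment gives the first inequality.

For the second, let $s_0=1/(4+\|d\|)$. By Lemma 2(b), the integral over $[0,s_0]$ is at most $e^{1/2}$ times the integral over $[s_0,2s_0]$. The same holds at the other end. So Cauchy–Schwarz and Lemma 2(c) give
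$$\int_0^1\|d\|_{\theta+sd}\,ds\le3\int_{s_0}^{1-s_0}\|d\|_{\theta+sd}\,ds\le3\sqrt{2\,\mathsf D(\theta,\theta+d)\ln\frac1{2s_0}} .$$
Since $42\sqrt2<60$, the claim follows. ∎

*Proof (of Theorem 2).* **Parameters.** Use $\mathcal I=\{0,\dots,L\}$ and put $\Lambda=\ln(2+2S+\bar\eta)\ge1$. Let $L$ be the least positive integer with
$$2^L\ge(2000\bar\eta)^2\Lambda .\tag{12}$$
Since $S=O(Ln/\epsilon)$, such an $L$ exists, with $2^L=\tilde O(\bar\eta^2)$. Then $E=\tilde O(\ln|\mathcal V|)$, and $\bar T$ obeys the bound claimed for $T$. It remains to solve the systems (3).

**The model.** Define the *levels*
$$\Delta_0=B_{\alpha_0},\qquad\Delta_i=B_{\alpha_i}-B_{\alpha_{i-1}}\quad(1\le i\le L).$$
They sum to $B_{\alpha_L}$. At the start of an iteration we have $\|\theta\|,\|\alpha_i\|\le\sum_t\eta_t\le S$ and $\mathsf D(\theta,\alpha_i)\le2^{-i}$. Comparing each anchor with $\theta$ by Lemma 7, and using Lemma 2(e) for $i=0$, we get
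$$\|\Delta_i\|_F\le150\sqrt{2^{-i}\Lambda}.$$
Let $\tau=1/(8(L+1)\bar\eta)$. By (12), $\|\Delta_i\|_F^2/\tau^2\le\kappa_i:=(L+1)^22^{L-i}$.

Build every level before the first iteration. Before each later iteration, *rebuild* the levels for which a defining anchor has changed. To build level $i$, draw a fresh sketch $\Omega_i$ as in Lemma 6, with $\kappa=\kappa_i$ and $\delta=p/(6\cdot2^LE)$. It has $m_i=\tilde O(2^{L-i})$ columns, so $m:=\sum_im_i=\tilde O(\bar\eta^2)$. Let $\Pi_i$ be the resulting projector, and put
$$\hat B=\sum_i\Pi_i\Delta_i\Pi_i .$$

As long as all systems have been solved correctly, (8) applies. So level $i$ is built at most $3\cdot2^iE$ times, and there are at most $6\cdot2^LE$ builds. Each sketch is drawn after its matrix is fixed. By a union bound on the first failure, all builds satisfy Lemma 6 with probability at least $1-p$. We show below that the systems are solved correctly until such a failure.

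**Accuracy.** Let $\xi$ be a point used in Step 2. By (4), Lemma 2(b) and the first inequality of Lemma 7,
$$\|B_\xi-B_{\xi_0}\|_F\le\sum_k14e^{0.075}\cdot3a_k\le370\sqrt\rho .$$
By its second inequality, $\|B_{\xi_0}-B_\theta\|_F$ and $\|B_\theta-B_{\alpha_L}\|_F$ are each at most $60\sqrt{\rho\Lambda}$. With (12), this gives
$$\|B_\xi-\hat B\|_{\rm op}\le500\sqrt{\rho\Lambda}+2(L+1)\tau\le\frac1{2\bar\eta}.\tag{13}$$

**Storage.** Let $U_i=\Delta_i\Omega_i$ and $U=[U_0,\dots,U_L]$. The $n\times m$ matrix $U$ is never stored. Each level keeps only its sketch and copies of the anchors from which it was built. A product with $U$ or $U^\top$ then takes $O(L)$ traversals and $\tilde O(n+m)$ operations.

We store two $m\times m$ matrices. The first is $G=U^\top U$. The second is the block-diagonal skew-symmetric matrix $K$ with blocks
$$K_i=G_{ii}^+(U_i^\top\Delta_iU_i)G_{ii}^+ ,$$
where $+$ denotes the pseudoinverse. Then $\hat B=UKU^\top$.

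We also store $(I+\eta'GK)^{-1}$ for each $\eta'\in\{2^{-k}\bar\eta:0\le k\le L\}$. These inverses exist because $\det(I+\eta'GK)=\det(I+\eta'\hat B)$ and $\hat B$ is skew-symmetric. The total memory is $\tilde O(n+m^2)=\tilde O(n+\bar\eta^4)$. The Woodbury identity
$$(I+\eta'\hat B)^{-1}=I-\eta'UK(I+\eta'GK)^{-1}U^\top$$
applies this inverse with $O(L)$ traversals and $\tilde O(n+m^2)$ operations.

**Solving (3).** By (9), some stored $\eta'$ has $\beta=\eta_t/\eta'\in[1,2]$. Let
$$Y=\beta(I+\eta'\hat B)=\beta I+\eta_t\hat B .$$
Starting from $y=0$, iterate $y\leftarrow y+Y^{-1}(b-(I+\eta_tB_\xi)y)$. Each step multiplies the residual by $(Y-I-\eta_tB_\xi)Y^{-1}$. Skew-symmetry gives $\|Y^{-1}\|_{\rm op}\le1/\beta$. So by (13), this matrix has norm at most $(\beta-1/2)/\beta\le3/4$.

Hence $O(\log(8\bar\eta))$ steps achieve (3). All systems together take $\tilde O(\bar T)$ traversals and $\tilde O(\bar T(n+m^2))$ operations.

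**Rebuilding.** Start from $U=0$ and $K=0$, and process levels one at a time. To build level $i$, generate the columns of $U_i$ one by one. Apply $U^\top$ and $U_i^\top\Delta_i$ to each column, and then discard it. This gives the new block row and column of $G$, and the matrix $U_i^\top\Delta_iU_i$, in $O(Lm_i)$ traversals. Computing $K_i$ takes $O(m_i^3)$ operations.

The product $GK$ changes only in block row $i$ and block column $i$, so the change has rank at most $2m_i$. The matrices $I+\eta'GK$ are invertible before and after it, since $K$ stays skew-symmetric. The Woodbury identity updates each inverse in $O(m^2m_i)$ operations.

So one build takes $\tilde O(m_i)$ traversals and $\tilde O(m_i(n+m^2))$ operations. Over the whole run, the sum of $m_i$ over all builds is at most
$$\sum_{i=0}^L3\cdot2^iE\cdot\tilde O(2^{L-i})=\tilde O(\bar\eta^2\ln|\mathcal V|).$$
Adding the costs in Theorem 1 completes the proof. ∎

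## C Proofs of Corollaries 1 and 2

*Proof (of Corollary 1).* Take $\bar\eta=\min\{\epsilon^{-1/3},n^{1/4}\}$ in Theorem 2. Then
$$\bar\eta^4\le n,\qquad\bar\eta^2\le\epsilon^{-2/3},\qquad\frac1{\bar\eta\epsilon}=\max\{\epsilon^{-2/3},n^{-1/4}\epsilon^{-1}\}.$$
The maximum equals $\epsilon^{-2/3}$ when $\epsilon\ge n^{-3/4}$. ∎

For Corollary 2 we use the classical bound for conjugate gradients.

**Lemma 8.** *(Lecture 38 in [22]) Let $N$ be symmetric positive definite. Run $k$ steps of conjugate gradients from zero on a system with matrix $N$ and solution $y^*$. For every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$,*
$$\|N^{1/2}(y_k-y^*)\|_2\le\max_{\lambda\in\mathrm{spec}(N)}|\pi(\lambda)|\;\|N^{1/2}y^*\|_2 .$$
*The method stores $O(1)$ vectors. Each step takes one product with $N$ and $O(n)$ operations.*

*Proof (of Corollary 2).* Take $\mathcal I=\emptyset$, $\bar\eta=\epsilon^{-1/3}$ and the least admissible $L$. Then $\bar T=\tilde O(\ln|\mathcal V|\,\epsilon^{-2/3})$.

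To solve (3), let $X=I+\eta_tB_\xi$ and apply conjugate gradients to $X^\top Xy=X^\top b$. Here
$$N=X^\top X=I+\eta_t^2B_\xi^\top B_\xi ,$$
and the two norms in Lemma 8 are $\|Xy_k-b\|_2$ and $\|b\|_2$.

We choose $\pi$ as in [2, 21]. By Lemma 2(e), $\mathrm{tr}(N-I)\le\bar\eta^2$. So at most $\bar\eta^{2/3}$ eigenvalues $\lambda_i$ exceed $\kappa=1+\bar\eta^{4/3}$. The product $\prod_i(1-\lambda/\lambda_i)$ vanishes at these eigenvalues and lies in $[0,1]$ on $[1,\kappa]$. Multiply it by a scaled Chebyshev polynomial of degree $O(\sqrt\kappa\ln(16\bar\eta))$ that equals one at zero and has absolute value at most $1/(8\bar\eta)$ on $[1,\kappa]$.

By Lemma 8, $\tilde O(\bar\eta^{2/3})=\tilde O(\epsilon^{-2/9})$ steps achieve (3). Theorem 1 then gives $\tilde O(\ln|\mathcal V|\,\epsilon^{-8/9})$ traversals, the stated number of operations and $O(n)$ memory.

In a matrix game, $\ln|\mathcal V|\le2\ln n$ and a traversal costs $O(\mathrm{nnz}(A)+n)$ operations. Every step consists of matrix-vector products, coordinatewise operations and sums, each of depth $O(\log n)$. ∎
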